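\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Or}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\VP}{\mathcal V_{\mathsf P}}
\newcommand{\ttot}{t_{\mathrm{tot}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Learning local Lindbladians up to gauge\\ under correlated SPAM noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flammia, Sinha and Tong determined which individual coefficients of a bounded-degree local Lindbladian can be learned when state preparation and measurement (SPAM) are noisy and only single-qubit gates are trusted. On a square lattice these are $99$ of the $444$ real parameters per site. We show that, generically and in the same model, $443$ parameters can be learned. For every support pattern we give an explicit gauge group and prove that it is the only ambiguity of any Lindbladian that satisfies a local connectivity condition, however correlated the SPAM noise is. The condition holds almost everywhere. When it holds with a constant margin, $\Or(\epsilon^{-2}\log(N/\delta))$ nonadaptive experiments determine the whole generator up to gauge, in optimal total evolution time.

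Without the condition, the same number of experiments suffices for all linear gauge invariants. This saves a factor $\log^4(1/\epsilon)$ in experiments and a factor $1/\epsilon$ in gates over the earlier algorithm. We also learn every Hamiltonian coefficient down to a tight error floor that is quadratic in the dissipation. Finally, we show that invariants induced by positivity cannot be learned efficiently in general: they can require evolution time doubly exponential in $N$.
\end{abstract}

\tableofcontents

\section{Introduction}

The Markovian dynamics of $N$ qubits is generated by a Lindbladian
\begin{equation}\label{eq:L}
\cL[\rho]=-i\sum_c h_c[P_c,\rho]+\sum_{a,b}\alpha_{ab}\Bigl(P_a\rho P_b-\tfrac12\{P_bP_a,\rho\}\Bigr),
\end{equation}
where $P_a,P_b,P_c$ are nonidentity Pauli strings and $(\alpha_{ab})\succeq0$. If the terms are local and states and measurements are ideal, all coefficients can be learned efficiently \cite{Arad,LTW}. With unknown SPAM noise they cannot. As in gate set tomography \cite{GST}, a similarity transformation that commutes with the trusted gates can be hidden in the SPAM operations.

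Flammia, Sinha and Tong \cite{FST} analyzed this obstruction for trusted single-qubit gates. They showed that each of the numbers $h_c$, $\operatorname{Re}\alpha_{ab}$, $\operatorname{Im}\alpha_{ab}$ is either invariant under an $N$-parameter family of depolarizing gauge transformations or generically unlearnable. They learned the invariant ones with $\Or(\epsilon^{-2}\log^4(2/\epsilon)\log(N/\delta))$ experiments.

Most coefficients fall in the unlearnable class, far more than $N$ gauge parameters can account for. One would like to learn the remaining combinations too. The difficulty is that the SPAM model of \cite{FST} allows arbitrary correlations, so the signal on every set of qubits has its own unknown attenuation factor. We therefore ask:
\begin{quote}
\emph{How many parameters of a local Lindbladian does correlated SPAM noise hide, and can all the others be learned at the cost of learning with ideal SPAM?}
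\end{quote}

\subsection{Our results}

We use the model of \cite{FST}, recalled in Section~\ref{sec:setup}. The terms of $\cL$ act within known patches of bounded size and bounded overlap.

\paragraph{Learning the whole generator.}
Group the qubits into \emph{cells}, putting two qubits in the same cell if they lie in the same maximal patches. A \emph{cell gauge} is a product over cells of maps that rescale each Pauli string according to its support in the cell. We call $\cL$ \emph{$\kappa$-connected} if the terms specific to each patch can turn any nonempty support in that patch into any other, through transitions of strength at least $\kappa$ (Definition~\ref{def:connected}).

\begin{theorem}[Learning up to gauge, informal version of Proposition~\ref{prop:generic}, Theorem~\ref{thm:main} and Corollary~\ref{cor:complete}]
A $\kappa$-connected Lindbladian can be learned up to a bounded cell gauge, with error $\epsilon$ in every coefficient, from $\mathrm{poly}(1/\kappa)\,\epsilon^{-2}\log(N/\delta)$ nonadaptive experiments of constant duration. Almost every Lindbladian with a given support pattern is $\kappa$-connected for some $\kappa>0$. The number of its parameters that SPAM noise can hide is exactly
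\[
\mathsf g=\sum_{\text{cells }B}\bigl(2^{|B|}-1\bigr).
\]
\end{theorem}

For nearest-neighbor interactions on a lattice, every cell is one qubit and $\mathsf g=N$. The condition then holds with constant $\kappa$ whenever every edge has a Hamiltonian coupling of constant strength and the dissipation, of any form, is smaller by a constant factor. The dependence of the evolution time on $\epsilon,N,\delta$ is optimal, and some power of $1/\kappa$ is necessary (Section~\ref{sec:lower}). We have not optimized that power.

\paragraph{Invariants of every instance.}
Our second result needs no connectivity and strengthens \cite[Theorem~2]{FST} directly.

\begin{theorem}[Linear invariants, informal version of Theorem~\ref{thm:linear}]
For every bounded-degree local Lindbladian, a spanning set of the linear gauge invariants, containing all components learned in \cite{FST}, can be estimated from $\Or(\epsilon^{-2}\log(N/\delta))$ experiments with $\Or(\log^6(2/\epsilon))$ layers of gates each.
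\end{theorem}

On a periodic square lattice, a generator has $12$ one-qubit parameters per site and $240-24=216$ two-qubit parameters per edge. The invariant components of \cite{FST} number $9$ and $45$, and the linear invariants number $9$ and $81$. Table~\ref{tab} gives the totals.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
&Instances&Parameters&Experiments&Gates\\
\midrule
Ref.~\cite{FST}&all&$99$&$M\log^4(2/\epsilon)$&$NM\epsilon^{-1}\log^6(2/\epsilon)$\\
Theorem~\ref{thm:linear}&all&$171$&$M$&$NM\log^6(2/\epsilon)$\\
Theorem~\ref{thm:main}&$\Omega(1)$-connected&$443$&$M$&$NM\log^6(2/\epsilon)$\\
\bottomrule
\end{tabular}
\caption{Parameters learned per site of the square lattice, out of $444$, and costs up to constant factors. Here $M=\epsilon^{-2}\log(N/\delta)$.}
\label{tab}
\end{table}

\paragraph{Boundary-induced invariants.}
At the boundary of the physical set, positivity can forbid the gauge transformations that would change a coefficient. Ref.~\cite{FST} gave two sufficient conditions for this. It asked whether such coefficients can be learned, and what happens under small dissipative perturbations.

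\begin{theorem}[The boundary, informal version of Theorems~\ref{thm:ham} and~\ref{thm:hard}]
If the dissipative coefficients are at most $\gamma$, then $\Or(\epsilon^{-2}\log(N/\delta))$ experiments determine every $h_c$ to error $\epsilon+\Or(\gamma^2/(\gamma+|h_c|))$. The second term is optimal for $\gamma\le|h_c|$, and it can be removed under either condition of \cite{FST}. In general, learning a boundary-induced invariant of a two-local Lindbladian to constant error can require evolution time $2^{2^{\Omega(N)}}$.
\end{theorem}

\paragraph{The idea.}
Experiments reveal the transfer matrix of $\cL$ conjugated by the unknown preparation visibilities. Locality forces a transition on a patch to have the same amplitude with or without a Pauli operator on \emph{spectator} qubits outside the patch. Any observed difference is thus a correlation in the SPAM noise, which we can measure and divide out. A rigidity lemma shows that what remains acts on $\cL$ as a cell gauge, with errors that do not accumulate across the system. The comparison involves sets of qubits too large for the SPAM model to guarantee a signal, and we use the unknown dynamics to create one.

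\subsection{Related work on gauge freedom and learning}

\paragraph{General dynamics with unknown SPAM.}
Besides \cite{FST}, the closest work is by Xu, Liu and Chen \cite{XLC}. For general channels and Lindbladians, they identify the learnable products of transfer-matrix entries with the cycles of a graph on the $2^N$ supports, and give a protocol for each cycle. In particular, support-preserving entries are known to be learnable, and the content of Theorem~\ref{thm:linear} is its cost. They also show that Hamiltonian coefficients are learnable to first order under unital perturbations of a known Hamiltonian that connects all nonempty supports; see \cite{FOGI} for a first-order theory of gate sets. Theorem~\ref{thm:ham} is a finite-sample bound that needs no known target, unitality or connectivity. Sinha \cite{Sinha} treats trusted multiqubit gates. To our knowledge, neither the exact gauge group of a local Lindbladian under correlated SPAM nor a scalable reconstruction modulo that group was known.

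\paragraph{Pauli noise.}
The cycle description originates in \cite{Chen23}. Chen, Zhang, Jiang and Flammia \cite{Chen26} reduce the gauge to local depolarizing maps for quasi-local Pauli noise, with SPAM noise that is itself quasi-local. Here the reduction comes from the locality of the generator alone.

\paragraph{Techniques we borrow.}
Selecting a path of Pauli operators by weighted random gates is used in \cite{XLC}, and we do it by postprocessing as in gate-set shadows \cite{Helsen}. Decoupling a region by random pulses comes from \cite{HTFS,FST}. Well-conditioned extrapolation in the number of steps comes from \cite{LKW} and was applied to randomized evolution in \cite{Watson}. The geometric mean in Theorem~\ref{thm:ham} uses the reciprocal scaling of opposite transitions observed in \cite{FST,XLC}, and is analogous to the symmetric gauge for Pauli noise \cite{Sym}.

\section{Preliminaries}

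The letters $P,Q$ denote Hermitian Pauli strings. We write $S_P$ for the support of $P$, $D(P,Q)$ for the set of qubits on which $P$ and $Q$ differ, and $Z_S=\prod_{j\in S}Z_j$. On $n$ qubits let $(X|Y)=2^{-n}\Tr[X^\dagger Y]$, and let $|X)(Y|$ be the map $\rho\mapsto(Y|\rho)X$. The \emph{transfer matrix} of a superoperator $\cM$ is $\cM_{P,Q}=(P|\cM[Q])$. For a channel its entries lie in $[-1,1]$.

A uniformly random Pauli gate on each qubit outside a set $F$ implements, on average, the projection $\Pi_F$ onto the Pauli strings supported in $F$. A layer $\mathcal U$ of independent uniformly random single-qubit Clifford gates satisfies
\begin{equation}\label{eq:schur}
\mathbb E\bigl[3^{|S_P|}\,\mathcal U_{P,Q}\;\mathcal U\bigr]=|P)(Q|\qquad\text{whenever }S_P=S_Q .
\end{equation}
Indeed, on one qubit the transfer matrix is $1\oplus O$, with $\mathbb E[O]=0$ and $\mathbb E[O_{ab}O_{cd}]=\delta_{ac}\delta_{bd}/3$.

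\section{Problem setup}\label{sec:setup}

A \emph{support pattern} $\mathsf P$ is a known family of patches covering $[N]$. Each patch has at most $k$ qubits and meets at most $d$ other patches. Let $\VP$ be the real space of sums $\cM=\sum_{C\in\mathsf P}\cM_C$, where $\cM_C$ acts only on $C$, preserves Hermiticity and annihilates the trace. Deleting a patch contained in another does not change $\VP$, so \emph{we assume that all patches are maximal}. A patch is \emph{isolated} if it meets no other. For a set $S$, let $S^+$ be the union of the patches meeting $S$.

Every $\cM\in\VP$ has a unique expansion \eqref{eq:L} with Hermitian $(\alpha_{ab})$. Let $\|\cM\|_{\max}$ be the largest modulus of its coefficients. The unknown is a Lindbladian $\cL\in\VP$ with $\|\cL\|_{\max}\le1$, and we write $T_{P,Q}=\cL_{P,Q}$.

\begin{definition}[SPAM model \cite{FST}]\label{def:spam}
An experiment prepares a fixed unknown state $\rho_0$, alternates single-qubit gates with evolution under $\cL$, applies a fixed unknown channel $\mathcal E$, and measures in the computational basis. The visibilities
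\[
s_S=\Tr[Z_S\rho_0],\qquad m_S=\mathcal E_{Z_S,Z_S}
\]
satisfy $s_S\ge r_p$ and $m_S\ge r_m$ whenever $|S|\le k$, for known constants $r_p,r_m>0$.
\end{definition}

Implicit constants depend only on $k,d,r_p,r_m$. We take $\epsilon,\kappa\le1$ and $\delta\le1/4$.

A pair $(P,Q)$ supported in a patch $C$ is \emph{private to $C$} if no other patch contains $D(P,Q)$. For a set $R$, let $\cM^R$ be the superoperator that acts only on $R$ and has the entries $\cM_{P,Q}$ for $P,Q$ supported in $R$.

\begin{lemma}[Consequences of locality]\label{lem:local}
Let $\cM\in\VP$ and $C\in\mathsf P$.
\begin{enumerate}
\item[(a)] If $(P,Q)$ is private to $C$ and $A\cap C=\varnothing$, then $\cM_{PZ_A,QZ_A}=\cM_{P,Q}$.
\item[(b)] If $S_P\subseteq C$ and $x\notin C$, then $\sum_{A\subseteq(C\cup\{x\})\setminus S_P}(-1)^{|A|}\cM_{PZ_A,Z_A}=0$.
\item[(c)] There are integers $\mu_R=\Or(1)$, depending only on $\mathsf P$, such that $\cM=\sum_R\mu_R\cM^R$, where $R$ runs over the nonempty subsets of patches. Hence estimates with error $\xi$ of the entries inside patches give an element of $\VP$ within $\Or(\xi)$ of $\cM$ in $\|\cdot\|_{\max}$.
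\end{enumerate}
\end{lemma}

\begin{proof}
The term $\cM_{C'}$ contributes to $\cM_{P,Q}$ only if $D(P,Q)\subseteq C'$, and its contribution then depends only on the restrictions of $P,Q$ to $C'$. This gives (a). In (b), a contributing patch $C'$ contains $S_P$. Since $C$ is maximal, $C'$ misses some $j\in(C\cup\{x\})\setminus S_P$. Its contributions cancel in pairs under adding $j$ to $A$ or removing it.

For (c), let $E_j$ be the linear map that replaces the factor $\mathcal N$ on qubit $j$ of a product superoperator by $\mathcal N_{I,I}\,\id$. These maps commute, and $\cM^R=\prod_{j\notin R}E_j\cM$. Therefore
\[
\cM=\sum_S\prod_{j\in S}(1-E_j)\prod_{j\notin S}E_j\,\cM=\sum_S\sum_{R\subseteq S}(-1)^{|S\setminus R|}\cM^R .
\]
Since $(1-E_j)\cM_{C'}=0$ for $j\notin C'$, we may restrict $S$ to subsets of patches. Also $\cM^\varnothing=0$, and a nonempty set lies in $\Or(1)$ subsets of patches. This bounds $\mu_R$ and the number of sets $R$ that affect any one coefficient. In the estimate we keep the row $P=I$ equal to zero.
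\end{proof}

We also need a growth bound. Put $\Lambda=4k(d+1)16^k$. At most $(d+1)16^k$ terms of \eqref{eq:L} involve a given qubit. The adjoint of each term sends $P$ to a multiple of one Pauli string, of modulus at most $2$, and annihilates $P$ if their supports are disjoint. So $\sum_Q|T_{P,Q}|\le\Lambda|S_P|/(2k)$, and $T_{P,Q}\ne0$ implies $|S_Q|\le|S_P|+k$. For $|S_P|\le2k$ and any sets $F_i$ it follows that
\begin{equation}\label{eq:growth}
\sum_Q\bigl|(\cL\,\Pi_{F_1}\cL\cdots\Pi_{F_{p-1}}\cL)_{P,Q}\bigr|\le\prod_{i=0}^{p-1}\frac{\Lambda(2k+ik)}{2k}\le p!\,\Lambda^p .
\end{equation}

\section{The gauge group of a support pattern}

\subsection{Cell gauge transformations}

Two qubits belong to the same \emph{cell} if they lie in the same patches. Choose a real number $\theta_U$ for each nonempty subset $U$ of a cell, so that there are $\mathsf g$ parameters, and put $\theta_\varnothing=0$. Define
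\[
\theta(S)=\sum_{\text{cells }B}\theta_{S\cap B},\qquad
\mathcal S_\theta[P]=e^{-\theta(S_P)}P,\qquad
\cL_\theta=\mathcal S_\theta\circ\cL\circ\mathcal S_\theta^{-1}.
\]
Thus $(\cL_\theta)_{P,Q}=e^{\theta(S_Q)-\theta(S_P)}T_{P,Q}$. Every patch is a union of cells and $\mathcal S_\theta$ is a product over cells, so $\cL_\theta\in\VP$. Since $\mathcal S_\theta$ commutes with single-qubit gates, the triples
\begin{equation}\label{eq:equiv}
(\rho_0,\cL,\mathcal E)\quad\text{and}\quad(\mathcal S_\theta[\rho_0],\cL_\theta,\mathcal E\circ\mathcal S_\theta^{-1})
\end{equation}
predict the same probabilities. If all cells are single qubits, this is the family of \cite{FST}.

\begin{definition}[Connectivity]\label{def:connected}
For a patch $C$, form a directed graph on the nonempty subsets of $C$, with an arc $S_Q\to S_P$ for each private pair of nonidentity strings with $|T_{P,Q}|\ge\kappa$. We call $\cL$ \emph{$\kappa$-connected} if this graph is strongly connected for every patch that is not isolated. We call $\cL$ \emph{connected} if this holds for some $\kappa>0$.
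\end{definition}

For example, let $k=2$. The coupling $hZ_iZ_j$ produces the private transitions $X_i\leftrightarrow Y_iZ_j$ and $X_j\leftrightarrow Z_iY_j$ with strength $2|h|$. Only $14$ dissipative terms can contribute to these entries. If $|\alpha_{ab}|\le\gamma$, the edge therefore satisfies the condition with $\kappa=2|h|-28\gamma$. The same holds for any other two-qubit Pauli coupling.

\begin{proposition}\label{prop:generic}
Almost every Lindbladian $\cL\in\VP$ with $\|\cL\|_{\max}\le1$ is connected and has the following property. For $\theta$ near $0$ in $\mathbb R^{\mathsf g}$, the generators $\cL_\theta$ are distinct Lindbladians that are indistinguishable under SPAM noise with $r_p=r_m=2^{-k-1}$.
\end{proposition}

\begin{proof}
These Lindbladians form a convex set with nonempty interior in $\VP$ \cite[Section~4.2]{FST}. Each entry $T_{P,Q}$ inside a patch with $P\ne I$ is a nonzero linear functional on $\VP$. So almost every $\cL$ is an interior point at which all these entries are nonzero. For nonempty $U\subseteq C$, the strings $Z_U$ and $\prod_{j\in C}X_j$ differ on all of $C$ and give arcs $U\to C$ and $C\to U$. Hence $\cL$ is connected.

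The entries $(\cL_\theta)_{Z_U,I}$ determine $\theta$, and $\cL_\theta$ is physical for small $\theta$. Let both SPAM channels depolarize each qubit with factor $1/2$. On each cell their Choi matrices are positive definite. For small $\theta$ the SPAM operations in \eqref{eq:equiv} thus remain physical, with visibilities at least $2^{-k-1}$.
\end{proof}

\subsection{Rigidity}

A \emph{window} is a pair $(C,A)$ with $C\in\mathsf P$, $A\subseteq C^{++}\setminus C$ and $|A|\le k-1$. We identify it with the set $C\cup A$, and call a set \emph{local} if it lies in a window. There are $\Or(N)$ windows, each of size less than $2k$. For a function $\psi$ on local sets and disjoint sets $U,A$, put
\[
\partial_\psi(U,A)=\psi(U\cup A)-\psi(U)-\psi(A).
\]
This expression is symmetric in $U$ and $A$. The next lemma says that a rescaling which nearly respects Lemma~\ref{lem:local}(a) is nearly a cell gauge, apart from a slowly varying constant.

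\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\psi(\varnothing)=0$, and suppose that for every window $(C,A)$ and all nonempty $U,U'\subseteq C$,
\begin{equation}\label{eq:move}
|\partial_\psi(U,A)-\partial_\psi(U',A)|\le\eta .
\end{equation}
Then there are numbers $\lambda_C$ and a cell gauge $\theta$ with $\|\theta\|_\infty\le4\max_{|S|\le k}|\psi(S)|$ such that
\begin{equation}\label{eq:rigid}
\psi(S)+\lambda_C=\theta(S)+\Or(\eta)
\end{equation}
whenever $x\in C^+\setminus C$ and $\varnothing\ne S\subseteq C\cup\{x\}$. If $C$ is isolated, then $\psi(S)=\theta(S)$ for all $S\subseteq C$.
\end{lemma}

\begin{proof}
Write $\approx$ for equality up to $\Or(\eta)$ and $\partial$ for $\partial_\psi$, and omit braces around single qubits. Set $\lambda_C=0$ if $C$ is isolated. Otherwise $k\ge2$ and $C^+\ne C$, and we set $\lambda_C=\partial(j_0,x_0)$ for some $j_0\in C$ and $x_0\in C^+\setminus C$. We first show that
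\begin{equation}\label{eq:lambda}
\partial(V,x)\approx\lambda_C\qquad\text{for all nonempty }V\subseteq C\text{ and }x\in C^+\setminus C.
\end{equation}
By \eqref{eq:move}, the choice of $V$ does not matter. It remains to compare two qubits $x,y\in C^+\setminus C$. Suppose that a patch $C'$ meeting $C$ contains both. By maximality there is $j\in C\setminus C'$, and the window $(C',j)$ gives $\partial(x,j)\approx\partial(y,j)$. Otherwise, take patches $C'\ni x$ and $C''\ni y$ meeting $C$, so that $y\notin C'$ and $x\notin C''$. Choose $i\in C\cap C'$ and $j\in C\cap C''$. The windows $(C'',x)$ and $(C',y)$ give
\[
\partial(j,x)\approx\partial(y,x)=\partial(x,y)\approx\partial(i,y).
\]
This proves \eqref{eq:lambda}. If distinct patches $C,C'$ meet, choosing $j\in C\setminus C'$ and $x\in C'\setminus C$ now gives $\lambda_C\approx\partial(j,x)\approx\lambda_{C'}$.

For each cell $B$ fix a patch $C(B)\supseteq B$, and define $\theta_U=\psi(U)+\lambda_{C(B)}$ for nonempty $U\subseteq B$. The norm bound and the claim for isolated patches are immediate. Equation~\eqref{eq:rigid} holds if $S$ lies in one cell $B$, because $C(B)$ is within two steps of $C$ in the intersection graph of the patches.

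Suppose next that $S\subseteq C$ meets several cells. Some patch $C'$ splits $S$ into nonempty sets $U=S\cap C'$ and $A=S\setminus C'$. For $y\in C'\setminus C$, the window $(C',A)$ and \eqref{eq:lambda} give $\partial(U,A)\approx\partial(y,A)\approx\lambda_C$. Equivalently,
\[
\psi(S)+\lambda_C\approx(\psi(U)+\lambda_C)+(\psi(A)+\lambda_C).
\]
No cell meets both $U$ and $A$, so $\theta(S)=\theta(U)+\theta(A)$. Induction on $|S|\le k$ proves \eqref{eq:rigid} for $S\subseteq C$. For $S=V\cup\{x\}$ with $V\subseteq C$ nonempty, apply the same step to the splitting into $V$ and $\{x\}$, using \eqref{eq:lambda}.
\end{proof}

\section{Efficient learning up to gauge}

\subsection{Estimating local transfer matrices}

Fix $t=1/(4\Lambda)$. Interleaving $n$ periods of evolution with random Pauli gates outside $F$ implements the channel
\[
\Phi_{F,n}=\Pi_F\bigl(e^{t\cL/n}\,\Pi_F\bigr)^n .
\]
For a window $W$, let $T^W$ be the submatrix of $T$ indexed by the strings supported in $W$. The following lemma is proved in Appendix~\ref{app}. Its weights have bounded sum, so extrapolation costs only a constant factor in samples.

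\begin{lemma}[Extrapolation]\label{lem:extra}
For $1\le j\le q$ let $n_j=\lceil q^6/j^4\rceil$ and $\omega_j=\prod_{i\ne j}n_j/(n_j-n_i)$. Then $\|\omega\|_1\le8$. If $W$ is a window, $F\cap W^+=W$, and $P,Q$ are supported in $W$, then
\[
\Bigl|\sum_j\omega_j(\Phi_{F,n_j})_{P,Q}-\bigl(e^{tT^W}\bigr)_{P,Q}\Bigr|\le3\cdot4^{-q}.
\]
\end{lemma}

A \emph{path} is a sequence $(P_j,Q_j)_{j=1}^r$ with $S_{Q_{j+1}}=S_{P_j}$. It starts at $S_{Q_1}$ and ends at $S_{P_r}$. Suppose an experiment applies channels $\Psi_1,\dots,\Psi_r$, with independent random Clifford layers $\mathcal U_0,\dots,\mathcal U_r$ before, between and after them. Put $P_0=Z_{S_{Q_1}}$ and $Q_{r+1}=Z_{S_{P_r}}$. Multiply the measured parity on $S_{P_r}$ by $\prod_{j=0}^r3^{|S_{P_j}|}(\mathcal U_j)_{Q_{j+1},P_j}$. By \eqref{eq:schur}, the result has expectation
\begin{equation}\label{eq:path}
m_{S_{P_r}}\;\prod_{j=1}^r(\Psi_j)_{P_j,Q_j}\;\;s_{S_{Q_1}} .
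\end{equation}
The path enters only in postprocessing.

\paragraph{The experiment.}
Given $\tau\le1$ and $q$, draw $\ell,\ell'$ uniformly from $\{0,\dots,2^k\}$. Apply $\ell$ copies of $e^{\tau\cL}$, a middle channel, and $\ell'$ copies of $e^{\tau\cL}$, with Clifford layers as above. With probability $1/2$ the middle channel is the identity. Otherwise it is $\Phi_{F,n_j}$, where $F\subseteq[N]$ is uniformly random and $j$ has probability $|\omega_j|/\|\omega\|_1$. One experiment takes $\Or(1)$ evolution time and $\Or(q^6)$ layers of gates.

The outer evolutions act as additional preparations and measurements. A \emph{preparation route} for a nonempty local set $S$ is a path of length at most $2^k$ that lies in a window and ends at $S$. A \emph{measurement route} is such a path that starts at $S$. For routes of length $\ell$, the respective visibilities are
\[
\tilde s_S=\pm\,s_{S_{Q_1}}\prod_{j=1}^{\ell}(e^{\tau\cL})_{P_j,Q_j},\qquad
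\tilde m_S=\pm\,m_{S_{P_\ell}}\prod_{j=1}^{\ell}(e^{\tau\cL})_{P_j,Q_j},
\]
with signs that we may choose. Every local set, including $\varnothing$, also has the \emph{empty routes}, with visibilities $s_S$ and $m_S$.

\begin{lemma}\label{lem:data}
Let $0<\xi\le1$. For a suitable $q=\Or(\log(2/\xi))$, a sample of $\Or(\xi^{-2}\log(N/\delta))$ experiments has the following property with probability at least $1-\delta$. Take any window $W$ and any choice of routes for its subsets with visibilities in $[\nu,1]$, where $\xi/\nu^4$ is below a small constant. Then the sample determines
\begin{equation}\label{eq:K}
K_{P,Q}=T_{P,Q}\,\tilde s_{S_Q}/\tilde s_{S_P},\qquad S_P,S_Q\subseteq W,
\end{equation}
with error $\Or(\xi/\nu^5)$.
\end{lemma}

\begin{proof}
We first estimate the numbers
\begin{equation}\label{eq:signals}
\tilde m_{S_P}\bigl(e^{tT^W}\bigr)_{P,Q}\,\tilde s_{S_Q}\qquad\text{and}\qquad\tilde m_S\tilde s_S
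\end{equation}
for all windows and routes. For the first number, consider the event that $\ell,\ell'$ are the lengths of the routes, the middle channel is pulsed, and $F\cap W^+=W$. It has probability $\Omega(1)$. Multiply the estimator of \eqref{eq:path} by the indicator of this event divided by its probability, and by $\|\omega\|_1\sgn\omega_j$. The result is bounded by $\Or(1)$, and by Lemma~\ref{lem:extra} its bias is at most $3\cdot4^{-q}\le\xi/2$. For the second number use the identity as the middle channel. Each local set has $\Or(1)$ routes, so there are $\Or(N)$ numbers in total. Hoeffding's inequality and a union bound give error at most $\xi$ for all of them.

Let $G=\operatorname{diag}(\tilde s_{S_P})$. Dividing the first number in \eqref{eq:signals} by $\tilde m_{S_P}\tilde s_{S_P}\ge\nu^2$ gives the entries of $Y=G^{-1}e^{tT^W}G=e^{tK}$ with error $\Or(\xi/\nu^3)$. Let $\|X\|_G$ be the largest absolute row sum of $GXG^{-1}$. This norm is submultiplicative, and the error in it is $\Or(\xi/\nu^4)$. By \eqref{eq:growth}, $\|tK\|_G\le1/4$, so $\|Y-1\|_G<0.3$ and $tK=\log Y$. The power series of the logarithm is $2$-Lipschitz on the ball of radius $1/2$ around the identity. Applying it to the estimate of $Y$ gives $K$ with error $\Or(\xi/\nu^4)$ in $\|\cdot\|_G$, hence $\Or(\xi/\nu^5)$ in each entry.
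\end{proof}

\subsection{The linear invariants}

Let $\cL^\circ$ be obtained from $\cL$ by deleting all entries $T_{P,Q}$ with $S_P\ne S_Q$. This operation acts qubit by qubit and fixes the identity map, so $\cL^\circ\in\VP$. The coefficients of $\cL^\circ$ are gauge invariant. Conversely, let $f$ be a linear functional that is invariant under the gauges $\theta(S)=\sum_{j\in S}\theta_j$ of \cite{FST}. Then $f(\cL_\theta)$ is a combination of distinct exponentials in $\theta$ with constant term $f(\cL^\circ)$. These exponentials are linearly independent, so $f(\cL)=f(\cL^\circ)$. In particular, the diagonal, Type~I and Type~II components of \cite{FST} can be read from $\cL^\circ$.

\begin{theorem}\label{thm:linear}
In the model of Section~\ref{sec:setup}, $M=\Or(\epsilon^{-2}\log(N/\delta))$ nonadaptive experiments determine $\cL^\circ$ to error $\epsilon$ in $\|\cdot\|_{\max}$, with probability at least $1-\delta$. They use $\Or(M)$ evolution time and $\Or(NM\log^6(2/\epsilon))$ single-qubit Clifford gates.
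\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:data} to each patch with the empty routes, $\nu=\min\{r_p,r_m\}$, and $\xi$ a small constant times $\epsilon$. If $S_P=S_Q$, then $K_{P,Q}=T_{P,Q}$. All other entries of $\cL^\circ$ vanish. Now apply Lemma~\ref{lem:local}(c).
\end{proof}

\subsection{The whole generator}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:setup}, let $\cL$ be $\kappa$-connected for a given $\kappa$. There is a constant $a$, depending only on $k$, such that
\[
M=\Or\bigl(\kappa^{-a}\epsilon^{-2}\log(N/\delta)\bigr)
\]
nonadaptive experiments and polynomial classical time produce $\widehat\cL\in\VP$ with the following guarantee. With probability at least $1-\delta$, there is a cell gauge $\theta$ such that
\[
\|\widehat\cL-\cL_\theta\|_{\max}\le\epsilon\qquad\text{and}\qquad\|\theta\|_\infty\le4\log(1/r_p).
\]
The experiments use $\Or(M)$ evolution time and $\Or(NM\log^6(2/(\kappa\epsilon)))$ single-qubit Clifford gates.
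\end{theorem}

The representative $\cL_\theta$ need not be physical. Since $\theta$ is bounded, undoing the gauge brings $\widehat\cL$ within $\Or(\epsilon)$ of $\cL$ itself.

\begin{proof}
Set
\[
\kappa_1=\frac{r_p^2\kappa}{4},\qquad
\tau=\frac{\kappa_1}{4\Lambda^2},\qquad
\nu=\min\{r_p,r_m\}\Bigl(\frac{\tau\kappa_1}{2}\Bigr)^{2^k},\qquad
\xi=c\,\epsilon\,\nu^6\kappa_1,
\]
where $c>0$ is a small constant. Lemma~\ref{lem:data} gives the stated costs. Assume that its conclusion holds. It covers all routes at once, so we may choose routes after seeing the data.

\emph{Step 1: selecting transitions.}
Using the empty routes, estimate $K$ on every patch with error at most $r_p\kappa/4$. Here $K_{P,Q}$ equals $T_{P,Q}$ times a factor in $[r_p,1/r_p]$. In each patch that is not isolated, select the private pairs of nonidentity strings whose estimate has modulus at least $r_p\kappa/2$. Every such pair with $|T_{P,Q}|\ge\kappa$ is selected, so the selected arcs form a strongly connected graph. Every selected pair has $|T_{P,Q}|\ge\kappa_1$, and we know the sign of $T_{P,Q}$.

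\emph{Step 2: making large sets visible.}
Let $(C,A)$ be a window and let $(P,Q)$ be selected in $C$. Then $P\ne Q$, and Lemma~\ref{lem:local}(a) and \eqref{eq:growth} give
\[
\bigl|(e^{\tau\cL})_{PZ_A,QZ_A}-\tau T_{P,Q}\bigr|\le\sum_{p\ge2}(\Lambda\tau)^p\le2\Lambda^2\tau^2=\frac{\tau\kappa_1}{2}.
\]
This entry of $e^{\tau\cL}$ therefore has known sign and modulus at least $\tau\kappa_1/2$.

We now fix one pair of routes for each local set $S$. If $|S|\le k$, use the empty routes. Otherwise write $S=U\cup A$, where $(C,A)$ is a window and $U\subseteq C$. Both $U$ and $A$ are nonempty, so $C$ is not isolated. Choose $i\in C$ and paths of at most $2^k$ selected pairs from $\{i\}$ to $U$ and from $U$ to $\{i\}$. Multiplying all their strings by $Z_A$ gives routes for $S$ whose other endpoint is $\{i\}\cup A$. That set has at most $k$ qubits, so Definition~\ref{def:spam} applies to it. With the known signs, $\tilde s_S,\tilde m_S\in[\nu,1]$.

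Lemma~\ref{lem:data} now gives estimates $\widehat K$ of \eqref{eq:K} on all windows, with error $\Or(\xi/\nu^5)$.

\emph{Step 3: measuring the SPAM correlations.}
Let $\phi(S)=\log\tilde s_S$. For a window $(C,A)$ and a pair $(P,Q)$ selected in $C$, Lemma~\ref{lem:local}(a) gives
\begin{equation}\label{eq:ratio}
\log\frac{K_{PZ_A,QZ_A}}{K_{P,Q}}=\partial_\phi(S_Q,A)-\partial_\phi(S_P,A).
\end{equation}
Both entries have modulus at least $\nu\kappa_1$. We thus have an estimate of the left side with a known error bound $\zeta=\Or(\xi/(\nu^6\kappa_1))=\Or(c\epsilon)$. Find a function $\hat\phi$ on local sets such that:
\begin{itemize}
\item $\hat\phi(\varnothing)=0$, $\hat\phi(S)\in[\log r_p,0]$ for $|S|\le k$, and $\hat\phi(S)\in[\log\nu,0]$ for all $S$;
\item each right side of \eqref{eq:ratio}, evaluated at $\hat\phi$, is within $\zeta$ of the estimated left side.
\end{itemize}
This is a linear program of size $\Or(N)$. It is feasible because $\phi$ is a solution.

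Put $\psi=\phi-\hat\phi$. Along a selected arc, $\partial_\psi(\cdot,A)$ changes by at most $2\zeta$. Hence \eqref{eq:move} holds with $\eta=2^{k+1}\zeta$; for isolated patches it is trivial because $A=\varnothing$. Also $|\psi(S)|\le\log(1/r_p)$ for $|S|\le k$. Let $\theta$ be the gauge from Lemma~\ref{lem:rigid}. It satisfies the required norm bound.

\emph{Step 4: reconstruction.}
Define $\widehat T_{P,Q}=\widehat K_{P,Q}\,e^{\hat\phi(S_P)-\hat\phi(S_Q)}$, so that
\[
\widehat T_{P,Q}=T_{P,Q}\,e^{\psi(S_Q)-\psi(S_P)}+\Or(\xi/\nu^6).
\]
On an isolated patch this equals $(\cL_\theta)_{P,Q}+\Or(c\epsilon)$. For any other patch $C$, fix $x\in C^+\setminus C$. If $P,Q\ne I$ are supported in $C\cup\{x\}$, the constant $\lambda_C$ of \eqref{eq:rigid} cancels. Since $T_{P,Q}$ and $\theta$ are bounded, we again get
\[
\widehat T_{P,Q}=(\cL_\theta)_{P,Q}+\Or(c\epsilon).
\]
The row $P=I$ is zero. In the column $Q=I$ the constant does not cancel, so we instead apply Lemma~\ref{lem:local}(b) to $\cL_\theta$. For $P\ne I$ supported in $C$,
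\[
(\cL_\theta)_{P,I}=-\sum_{\varnothing\ne A\subseteq(C\cup\{x\})\setminus S_P}(-1)^{|A|}(\cL_\theta)_{PZ_A,Z_A},
\]
and every entry on the right has been estimated. We now have all entries of $\cL_\theta$ inside patches with error $\Or(c\epsilon)$. Lemma~\ref{lem:local}(c) gives $\widehat\cL$ once $c$ is small enough.
\end{proof}

\begin{corollary}[Completeness of the gauge group]\label{cor:complete}
Suppose that two models as in Section~\ref{sec:setup}, with generators $\cL,\cL'\in\VP$, give the same outcome distribution in every experiment. If $\cL$ is connected, then $\cL'=\cL_\theta$ for a cell gauge $\theta$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:data} with the empty routes and $\xi\to0$, the models have the same matrix $K$ on every patch. So $\cL$ and $\cL'$ have the same nonzero entries there, and both are $\kappa$-connected for some $\kappa$. The output of Theorem~\ref{thm:main} has the same distribution in both models. Hence some output is valid for both, and $\|\cL_\theta-\cL'_{\theta'}\|_{\max}\le2\epsilon$ for some $\theta,\theta'$ in a fixed compact set. Letting $\epsilon\to0$ along a subsequence gives $\cL'=\cL_{\theta-\theta'}$.
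\end{proof}

Together with Proposition~\ref{prop:generic}, this shows that SPAM noise can hide exactly $\mathsf g$ parameters of almost every Lindbladian. In particular, the $N$-parameter family of \cite{FST} is the whole generic ambiguity if and only if every cell is a single qubit.

\subsection{The cost cannot be avoided}\label{sec:lower}

Below, $\ttot$ bounds the total evolution time of a possibly adaptive protocol. We use the following observation here and in Section~\ref{sec:boundary}. Suppose that adding a superoperator of diamond norm $\Delta$ to the generator of one model reproduces the outcome probabilities of another. By the Dyson series, an experiment of duration $t'$ has outcome distributions within $\min\{1,(e^{\Delta t'}-1)/2\}\le\Delta t'$ in total variation. Coupling the experiments one at a time shows that the transcripts satisfy
\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}\le\Delta\,\ttot .
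\end{equation}

\begin{remark}[Dependence on $\epsilon,N,\delta$]
Lower bounds of this kind are known for ideal SPAM; see \cite{Arad}. Here is a standard argument that also covers connected instances. Fix a Lindbladian with coefficients at most $1/4$, and add $\sum_i\gamma_i(Z_i\rho Z_i-\rho)$. This changes only diagonal entries of $T$, so it preserves connectivity, and both theorems above estimate the $\gamma_i$. Any transcript is a randomized function of independent Poisson processes of rates $\gamma_i$ on $[0,\ttot]$.

Let $\epsilon\le1/6$. Under $\mathbb P_0$ let all rates be $1/4$, and under $\mathbb P_i$ raise the $i$th by $3\epsilon$. The events ``only the $i$th estimate exceeds $1/4+3\epsilon/2$'' are disjoint. For some $i$ this event has probability at most $\delta/N$ under $\mathbb P_0$, and at least $1-\delta$ under $\mathbb P_i$. Thus
\[
36\epsilon^2\ttot\ge\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\ge(1-\delta)\log(N/\delta)-\log2\ge\tfrac14\log(N/\delta).
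\]
\end{remark}

\begin{remark}[Dependence on $\kappa$]
On the patches $\{1,2\},\{2,3\}$, and for $u\in\{1,2\}$, let
\[
\cL^{(u)}=-\tfrac i2[Z_1Z_2+\kappa Z_2Z_3,\cdot\,]+\Bigl(|II)(II|+\tfrac u4|ZI)(II|+\tfrac14|ZZ)(IZ|\Bigr)_{12}-\id .
\]
The middle term is a measure-and-prepare channel, so both generators are $\kappa$-connected Lindbladians. Consider the channel that halves all nonidentity Pauli strings on qubits $1,2$. Use it as the preparation noise for $u=1$ and as the measurement noise for $u=2$. At $\kappa=0$ the two models are indistinguishable, so in general $d_{\mathrm{TV}}=\Or(\kappa\ttot)$ by \eqref{eq:tv}. However, $T_{Z_1,I}-T_{Z_1Z_2,Z_2}=(u-1)/4$, and a cell gauge only multiplies this number by $e^{-\theta_{\{1\}}}$. The guarantee of Theorem~\ref{thm:main} for a small constant $\epsilon$ therefore requires $\ttot=\Omega(1/\kappa)$.
\end{remark}

\section{Learning boundary-induced invariants}\label{sec:boundary}

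\subsection{Hamiltonian coefficients and their error floor}

Call $P_a$ \emph{active} if $\alpha_{aa}>0$. The two sufficient conditions of \cite[Section~6]{FST} for the invariance of $h_c$ are:
\begin{enumerate}
\item[(i)] no product of two active strings is proportional to $P_c$;
\item[(ii)] $P_c$ has odd weight and is not a product of two active strings with disjoint supports.
\end{enumerate}
Let $\gamma_c=\max\{|\alpha_{ab}|:P_aP_b\propto P_c\}$. The algorithm below does not need to know this number.

\begin{theorem}\label{thm:ham}
With the resources of Theorem~\ref{thm:linear}, one obtains estimates that, with probability at least $1-\delta$, satisfy
\[
|\hat h_c-h_c|\le\epsilon+\Or\Bigl(\frac{\gamma_c^2}{\gamma_c+|h_c|}\Bigr)\qquad\text{for every }c,
\]
where $0/0=0$. The same data determine $h_c$ to error $\epsilon$ under (i), and also under (ii). Conversely, for $0<\gamma\le h\le1/2$ there are two indistinguishable models with all $|\alpha_{ab}|\le\gamma$ in which a Hamiltonian coefficient equals $h$ and $h+\Omega(\gamma^2/h)$, respectively.
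\end{theorem}

\begin{proof}
For $Q$ anticommuting with $P_c$, write $-i[P_c,Q]=2\sigma_QQ'$ with $\sigma_Q=\pm1$, and put $u_Q=\sigma_QT_{Q',Q}/2$. The map $Q\mapsto Q'$ is an involution. Apart from $h_c$, only the $\Or(1)$ terms with $P_aP_b\propto P_c$ contribute to $u_Q$, so $u_Q=h_c+\Or(\gamma_c)$.

In the Hilbert--Schmidt inner product on superoperators, $[P_c,\cdot\,]$ is orthogonal to the other commutators and to all dissipative terms. For $R\supseteq S_{P_c}$, the coefficient of $P_c$ in the Hamiltonian of $\cL^R$ is therefore the average of $u_Q$ over the anticommuting strings supported in $R$. Lemma~\ref{lem:local}(c) gives
\begin{equation}\label{eq:h}
h_c=\sum_{R\supseteq S_{P_c}}\mu_R\;\operatorname*{avg}_{Q}\;\frac{u_Q+u_{Q'}}2 .
\end{equation}
With the empty routes, Lemma~\ref{lem:data} estimates $\varrho u_Q$ and $u_{Q'}/\varrho$ with error $\Or(\xi)$, for an unknown $\varrho\in[r_p,1/r_p]$. Let $\mathrm{gm}(x,y)=\sgn(x)\sqrt{\max\{xy,0\}}$, and note that $\mathrm{gm}(\varrho x,y/\varrho)=\mathrm{gm}(x,y)$. Define $\hat h_c$ by replacing each arithmetic mean in \eqref{eq:h} by $\mathrm{gm}$ of these two estimates.

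Suppose that $|h_c|$ exceeds a large constant times $\gamma_c+\xi$. Then $u_Q,u_{Q'}$ and the estimates have the sign of $h_c$ and modulus $\Theta(|h_c|)$. On this region $\mathrm{gm}$ is $\Or(1)$-Lipschitz, and the two means of $u_Q,u_{Q'}$ differ by
\[
\tfrac12\bigl(\sqrt{|u_Q|}-\sqrt{|u_{Q'}|}\bigr)^2=\Or(\gamma_c^2/|h_c|).
\]
Otherwise, the arithmetic mean and its replacement are both $\Or(\gamma_c+\xi)$. This is $\Or(\xi)$ if $\gamma_c\le\xi$, and $\Or(\gamma_c^2/(\gamma_c+|h_c|))$ if $\gamma_c>\xi$. Taking $\xi$ to be a small constant times $\epsilon$ proves the bound.

Under (i), positivity gives $\gamma_c=0$. Under (ii), it is shown in \cite[Section~6]{FST} that $4^{-N}\Tr[\mathcal W_c^\dagger\cL]=-2ih_c$, where $\mathcal W_c=\bigotimes_{j\in S_{P_c}}[P_{c,j},\cdot\,]$ preserves supports. We may therefore replace $\cL$ by $\cL^\circ$ in this formula. The result is a bounded combination of $\Or(1)$ coefficients of $\cL^\circ$, and Theorem~\ref{thm:linear} applies.

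For the converse, take $\cL[\rho]=-ih[Z_1Z_2,\rho]+\frac\gamma2\sum_{P\ne I}(P\rho P-\rho)$ on two qubits. Apply the depolarizing gauge on qubit $1$ with parameter $\vartheta=c\gamma/h$, for a small constant $c$. The matrix $(\alpha_{ab})$ changes by $\Or(c\gamma)$, so it stays positive with entries at most $\gamma$. Of the eight numbers $u_Q$, two are multiplied by $e^{\vartheta}$ and two by $e^{-\vartheta}$. Thus $h$ becomes $h(1+\cosh\vartheta)/2\ge h+c^2\gamma^2/(4h)$. With the SPAM noise of Proposition~\ref{prop:generic}, both triples in \eqref{eq:equiv} are physical.
\end{proof}

\subsection{General boundary-induced invariants are hard to learn}

The most general gauge commuting with single-qubit gates is $\mathcal G[P]=g_{S_P}P$, with real $g_S\ne0$ and $g_\varnothing=1$ \cite[Section~4.1]{FST}. Call a two-local Lindbladian \emph{pinned} if, for every such $\mathcal G$ with $g_S>0$ for $|S|\le2$, the generator $\mathcal G\cL\mathcal G^{-1}$ is either unphysical or equal to $\cL$. All coefficients of a pinned Lindbladian are boundary-induced invariants.

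If no visibility vanishes, exact statistics determine a pinned Lindbladian. Indeed, by \eqref{eq:path} they determine $m_Ss_S$ and $m_{S_P}T_{P,Q}s_{S_Q}$ for all $S,P,Q$. Any other model with these statistics thus has generator $\mathcal G\cL\mathcal G^{-1}$ with $g_S=s'_S/s_S$.

\begin{theorem}\label{thm:hard}
For every $n\ge1$ there are two pinned Lindbladians on the edges of a tree with $N=2n+4$ vertices and maximum degree three, and product depolarizing SPAM noise for each with $r_p=r_m=1/16$, such that the following holds. A protocol that estimates all Hamiltonian coefficients with error less than $1/64$ and probability at least $2/3$ in both models needs $\ttot=\Omega(3^{2^n})$.
\end{theorem}

The construction contains no small parameter. The lower bound comes from a chain of positivity constraints, each of which squares a deviation.

\begin{proof}
\emph{Construction.}
Take the path $-(n+1),\dots,n+1$ and a qubit $w$ attached to $0$. On one qubit let
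\[
\pi=|I)(I|,\quad\beta=|Z)(I|,\quad\beta^\dagger=|I)(Z|,\quad J=|Y)(X|-|X)(Y|,\quad\chi=|H)(H|,
\]
where $H=(X+Z)/\sqrt2$. For positive $a,b,u,v$ define
\begin{align*}
\mathcal A_{i,j}(a,b)&=\pi_i\pi_j+\tfrac a2\beta_i\beta_j-\tfrac b2\beta_i^\dagger\beta_j-\id,\\
\mathcal B_{i,j}(u)&=\pi_i\pi_j+u\,\beta_i^\dagger\chi_j-\id,\\
\mathcal C(v)&=\pi_0\pi_w+\tfrac v4\beta_0J_w-\id .
\end{align*}
Label by $z_j=\pm1$ the eigenstates of $H$ on the qubits $\pm(n+1)$, and those of $Z$ elsewhere. Then $\mathcal A+\id$ and $\mathcal B+\id$ measure $z$ and prepare $z'$ with weights
\begin{equation}\label{eq:weights}
\tfrac14\bigl[1+\tfrac12(az_i'-bz_i)z_j'\bigr]\qquad\text{and}\qquad\tfrac14\bigl[1+uz_iz_jz_j'\bigr].
\end{equation}
They are channels if $a+b\le2$ and $u\le1$. The Choi matrix of $\mathcal C(v)+\id$ is proportional to the identity plus $v/4$ times a sum of two signed Pauli strings, so it is a channel for $v\le2$.

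Let $f(y)=2/(y+y^{-1})$. Given $y_0$, put $y_{j+1}=f(y_j)$ and
\[
\mathcal R_\pm(y_0)=\sum_{j=0}^{n-1}\mathcal A_{\pm j,\pm(j+1)}\bigl(y_jy_{j+1},\,y_{j+1}/y_j\bigr)+\mathcal B_{\pm n,\pm(n+1)}(1).
\]
Here $a+b=2$ in every term $\mathcal A$. Our two Lindbladians are
\[
\cL^{(y)}=\mathcal R_+(y)+\mathcal R_-(y/2)+\mathcal C(y),\qquad y\in\{1,2\}.
\]
In the basis of maps $\rho\mapsto P_a\rho P_b$, a two-qubit $|P)(Q|$ has coefficients of modulus at most $1/16$. So each edge contributes at most $3/16$ to any coefficient, and $\|\cL^{(y)}\|_{\max}\le1$. By \eqref{eq:h}, the Hamiltonian coefficient of $Z_0Z_w$ is $y/32$.

\emph{A physical transform is local.}
Let $\cL=\cL^{(y)}$, and suppose that $\cL'=\mathcal G\cL\mathcal G^{-1}$ is a Lindbladian. Conjugation by $\mathcal G$ preserves each $\alpha_{aa}$ and, for each string $P$, the span of the maps $\rho\mapsto Q\rho Q'$ with $QQ'\propto P$ \cite[Section~6]{FST}. So $h'_c\ne0$ implies that $P_c$ is supported in an edge. By positivity, $\alpha'_{ab}\ne0$ implies that each of $P_a$, $P_b$ and $P_aP_b$ is supported in an edge. Any two qubits of $S_{P_a}\cup S_{P_b}$ lie together in one of these three supports. The union is thus a clique of the tree, and $\cL'\in\VP$.

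\emph{It comes from a product gauge.}
Each of the terms $\beta_i\beta_j$, $\beta_i^\dagger\beta_j$, $\beta_i^\dagger\chi_j$ and $\beta_0J_w$ makes a single change of support $U\to U'$ on its edge and has a nonzero private entry. Lemma~\ref{lem:local}(a), applied to $\cL$ and $\cL'$, gives $g_{U'\cup A}/g_{U\cup A}=g_{U'}/g_U>0$ for every $A$ outside the edge. So $\mathcal G$ multiplies these terms by positive constants. Call them $p_{i,j}$, $q_{i,j}$, $e_\pm$ and $e_0$, respectively. Products of such ratios telescope along a sequence of supports. For consecutive qubits $i,j,l$ in outward order, this gives:
\begin{center}\small
\begin{tabular}{ll}
$\varnothing\to\{i,j\}\to\{i,l\}\to\{j,l\}$&$p_{i,j}\,q_{j,l}\,q_{i,j}=p_{j,l}$\\
$\varnothing\to\{0,\pm1\}\to\{-1,1\}$&$p_{0,1}\,q_{0,-1}=p_{0,-1}\,q_{0,1}$\\
$\{w\}\to\{0,w\}\to\{1,w\}\to\{0,1,w\}$&$e_0^2\,q_{0,1}=p_{0,1}$\\
$\{n{+}1\}\to\{n{-}1,n,n{+}1\}\to\{n{-}1,n{+}1\}\to\{n,n{+}1\}\to\{n{+}1\}$&$e_+^2\,p_{n-1,n}\,q_{n-1,n}=1$
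\end{tabular}
\end{center}
and likewise for $e_-$. By the first two lines, the equations $x_i^2=p_{i,j}/q_{i,j}$ and $x_j^2=p_{i,j}q_{i,j}$ consistently define positive numbers $x_{-n},\dots,x_n$. Then
\[
p_{i,j}=x_ix_j,\qquad q_{i,j}=x_j/x_i,\qquad e_0=x_0,\qquad e_\pm=1/x_{\pm n}.
\]
These are the factors produced by the product gauge $g_S=\prod_{i\in S}x_i$, with $x_i=1$ on the three leaves.

\emph{The Lindbladians are pinned.}
In the product basis above, the rate at which $\cL'$ flips exactly the two qubits of an edge must be nonnegative, and only that edge contributes to it. Setting $z'=-z$ in \eqref{eq:weights} shows that $a+b\le2$ and $u\le1$ are necessary. On either arm, with $y_j'=x_{\pm j}y_j$, these conditions read
\[
y'_{j+1}\le f(y'_j),\qquad y'_n\ge y_n .
\]
The function $f$ takes values in $(0,1]$ and is strictly increasing there. Hence $f^{\circ n}(y_0')\ge y_n'\ge f^{\circ n}(y_0)$, which implies $f(y_0')\ge f(y_0)$, that is, $|\log y_0'|\le|\log y_0|$. The right arm has $y_0\ge1$ and gives $x_0\le1$. The left arm has $y_0\le1$ and gives $x_0\ge1$. So $x_0=1$, and by induction $y_j'\le y_j$. A strict inequality would propagate to $y_n'<y_n$. Thus all $x_i=1$ and $\cL'=\cL$.

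\emph{They are nearly indistinguishable.}
Apply to $\cL^{(1)}$ the product gauge with $x_0=2$ and $x_{\pm j}=f^{\circ j}(2)^{\pm1}$ for $1\le j\le n$. The result equals $\cL^{(2)}$, except that the two end terms have $u=f^{\circ n}(2)^{\mp1}$ in place of $u=1$. From
\[
\frac{1-f(y)}{1+f(y)}=\Bigl(\frac{1-y}{1+y}\Bigr)^2
\]
we get $f^{\circ n}(2)=1-\Or(3^{-2^n})$. The difference therefore has diamond norm $\Or(3^{-2^n})$. In the first model, depolarize each qubit with factor $1/2$ at both preparation and measurement. In the second, use the factors $x_i/2$ and $1/(2x_i)$, which lie in $[1/4,1]$. By \eqref{eq:equiv} and \eqref{eq:tv}, $d_{\mathrm{TV}}=\Or(3^{-2^n}\ttot)$. A successful protocol separates $1/32$ from $2/32$, so it needs $d_{\mathrm{TV}}\ge1/3$.
\end{proof}

\section{Conclusion}

The locality of a generator is enough to separate it from arbitrarily correlated SPAM noise, up to a gauge that acts cell by cell. For Lindbladians that are connected with a constant margin, everything else can be learned with the same dependence on precision and system size as with ideal SPAM. Positivity can remove the remaining ambiguity. It does so at no extra cost in the cases found in \cite{FST}, but in general the cost can be doubly exponential.

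The optimal power of $1/\kappa$ remains open. So does a description of the gauge freedom of the Lindbladians that are not connected, which can be larger than the cell gauge.

\appendix

\section{Proof of the extrapolation lemma}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
Let $\bar n_j=q^6/j^4$, and let $\bar\omega_j$ be the weights for these unrounded nodes. Then
\[
|\bar\omega_j|=\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}\prod_{i\ne j}\frac{i^2}{i^2+j^2}
\le\frac{2\,(q!)^2}{(q-j)!\,(q+j)!}\,2^{-(j-1)}\le2^{2-j}.
\]
We have $\bar n_j\ge q^2$ and $|\bar n_j-\bar n_i|\ge4q$ for $i\ne j$. The rounded nodes are therefore distinct, and rounding increases each weight by a factor of at most
\[
(1+q^{-2})^{q-1}\bigl(1-\tfrac1{4q}\bigr)^{-(q-1)}\le\tfrac43e^{1/4}<2 .
\]
Hence $\|\omega\|_1\le8$.

Expanding the exponentials gives $(\Phi_{F,n})_{P,Q}=\delta_{P,Q}+\sum_{p\ge1}t^pc_p(1/n)$, where
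\[
c_p(1/n)=\sum_{l=1}^p\binom nl n^{-p}\sum_{\substack{p_1+\dots+p_l=p\\ p_i\ge1}}
\frac{(\cL^{p_1}\Pi_F\cL^{p_2}\cdots\Pi_F\cL^{p_l})_{P,Q}}{p_1!\cdots p_l!}.
\]
As a polynomial in $n$, $\binom nl$ has degree $l$ and no constant term. So $c_p$ is a polynomial of degree at most $p-1$, and only $l=p$ contributes to $c_p(0)$. If $P$ is supported in $W$, then $\cL^\dagger[P]$ is supported in $W^+$. Since $F\cap W^+=W$, it follows that
\[
c_p(0)=\frac{\bigl((\cL\,\Pi_F)^p\bigr)_{P,Q}}{p!}=\frac{\bigl((T^W)^p\bigr)_{P,Q}}{p!}.
\]
For every positive integer $n$, the scalar weights in $c_p(1/n)$ are nonnegative and sum to $1/p!$, as one sees by replacing $\cL$ and $\Pi_F$ by $1$. By \eqref{eq:growth}, both $|c_p(1/n)|$ and $|c_p(0)|$ are at most $\Lambda^p$.

The $\omega_j$ are the Lagrange weights for evaluating at $0$ from the nodes $1/n_j$. Hence $\sum_j\omega_jc_p(1/n_j)=c_p(0)$ for $p\le q$, and $\sum_j\omega_j=1$. The remaining terms contribute at most $9\sum_{p>q}(\Lambda t)^p=3\cdot4^{-q}$.
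\end{proof}

\end{document}
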